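# FORBIDDEN SUBCLASSES FOR INDUCTIVE INFERENCE WITH BOUNDED MIND CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n+1$ languages forces $n$ mind changes in inference from positive data, but a class may need many mind changes even if no member includes another. In this paper, we determine the remaining causes, for learners that are not required to be computable. A class is inferable with a bounded number of mind changes if and only if it contains no topological copy of the class of co-singletons and, for some $n$, no copy of any of four explicit classes with parameter $n$. In that case fewer than $n^{2n-2}$ mind changes suffice, and for $n\ge5$ as many as $\lceil n/4\rceil^{2n-3}-1$ may be needed. None of the five obstructions can be dropped. We also show that inferability with fewer than $n$ mind changes is characterized by a finite list of forbidden subclasses, and that the shortest such list has $2^{\Theta(4^n/\sqrt n)}$ members. For computable learners these conditions are necessary. They are sufficient on automatic families, but not on all indexed families.

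## 1. Introduction

In Gold's identification in the limit[6], a learner reads examples of an unknown language and may revise its guess finitely often. Angluin[1] characterized this kind of inference from positive data by finite tell-tales. Mukouchi[11] asked when the number of revisions, called mind changes, can be bounded in advance. For indexed families with decidable equivalence, he answered in terms of $n$-bounded finite tell-tales. Lange&Zeugmann[9] also gave characterizations and hierarchies for bounded mind changes. Apsītis[2] related mind changes to derived sets, and Luo&Schulte[10] proved that, if computability is not required, the optimal bound is the Cantor–Bendixson rank of the class in a natural topology. This viewpoint was developed further by de Brecht&Yamamoto[4].

These results describe what a successful learner needs. They do not say what a class looks like when every learner fails. The lower bounds in [11] all come from one configuration, a chain $L_0\subsetneq\cdots\subsetneq L_n$. Two other configurations are well known: the complements of singletons, and the 0–1 valued functions that take the value 1 at most $n$ times. It is natural to ask whether this list can be completed.

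In this paper, we show that exactly two more configurations are needed, which we call stacks and punctured trees. For learners that need not be computable, a class requires unboundedly many mind changes from positive data if and only if it contains a copy of the co-singletons, or copies of arbitrarily high members of one of the other four families. The statement has the same form as the grid theorem of Robertson&Seymour[13] for tree-width.

The closest earlier results we know are topological. Ginsburg&Sands[5] found five spaces one of which occurs in every infinite space. De Brecht[3] found canonical countable spaces without isolated points, among them the rationals, the cofinite space and an infinite chain. Spaces without isolated points correspond to classes that have no mind change bound at all, not even an ordinal one. Our main task is the case they leave open, where the rank is finite but large.

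In Section 2, we fix our terminology and define the five obstructions. In Section 3, we prove the characterization with the bound $n^{2n-2}$, and discuss computable learners. In Section 4, we show that the optimal bound is $n^{(2+o(1))n}$. In Section 5, we count the forbidden subclasses for a fixed number of mind changes. In Section 6, we compare these results with inference from complete data, where one family suffices.

## 2. Preliminaries

Let $N=\{1,2,\dots\}$. A *language* is a nonempty subset of a countable set $U$, and a *class* is a set of languages. A class is *inclusion-free* if no member properly includes another.

**Definition 2.1.** A *strategy* reads an enumeration of a language and from time to time outputs a guess, which depends only on the data read so far. It need not be computable. It *infers $\Gamma$ with at most $n$ mind changes* if, on every enumeration of every $L\in\Gamma$, it outputs at most $n+1$ guesses and the last one is $L$.

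**Definition 2.2** (Mukouchi[11]). A finite set $S\subseteq L$ is an $FT_0$ of $L$ in $\Gamma$ if no other member of $\Gamma$ includes $S$. It is an $FT_{n+1}$ of $L$ if every other member that includes $S$ has an $FT_n$.

The *rank* of $L$ in $\Gamma$ is the least $n$ such that $L$ has an $FT_n$, or $\infty$ if there is none. We write $mc(\Gamma)$ for the supremum of the ranks.

**Proposition 2.1** (Luo&Schulte[10]; cf. Mukouchi[11]). *Some strategy infers $\Gamma$ with at most $n$ mind changes if and only if $mc(\Gamma)\le n$.*

*Proof:* Suppose $mc(\Gamma)\le n$, and fix for each language a tell-tale witnessing its rank. Guess a language whose tell-tale has appeared, provided it is the first guess or has smaller rank than the current guess. If a guess is wrong, the target has smaller rank, so another guess will follow.

Conversely, suppose $L$ has rank greater than $n$. Enumerate $L$ until it is guessed, continue with another language of rank at least $n$ that includes the data so far, and so on. This forces $n+2$ guesses. ∎

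Fix finite sets $U_1\subseteq U_2\subseteq\cdots$ with union $U$. The sets
$$O_k(L)=\{L'\in\Gamma\mid L\cap U_k\subseteq L'\}$$
form a base of open neighborhoods of $L$ for a topology on $\Gamma$. A sequence $L_1,L_2,\dots$ *converges* to $L$ if and only if each element of $L$ belongs to almost all $L_k$. A sequence may have many limits. In an inclusion-free class, finite sets are closed. The following facts are immediate from the definitions.

- The rank of $L$ in a subclass is at most its rank in $\Gamma$, with equality if the subclass is open.
- If $L$ has finite rank, all other languages in a small enough neighborhood have smaller rank.
- The rank of $L$ exceeds $n$ if and only if every neighborhood contains another language of rank at least $n$. If the rank is $n+1$, every neighborhood contains a language of rank exactly $n$.

**Definition 2.3.** Two classes are *copies* of each other if they are homeomorphic, that is, if some bijection between them preserves convergence in both directions. A class *omits* $\Delta$ if none of its subclasses is a copy of $\Delta$.

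Copies have the same ranks. They also have the same inclusions, because $L\subseteq L'$ means that the constant sequence $L'$ converges to $L$.

Let $T_n$ be the set of subsets of $N$ with at most $n$ elements, regarded as increasing sequences. We write $s\sqsubseteq t$ if $s$ is an initial segment of $t$, and $t|a$ for the first $a$ entries of $t$. We put $\max\emptyset=0$. Under $\sqsubseteq$, the set $T_n$ is a tree. The children of $s$ are the sets $sk=s\cup\{k\}$ with $k>\max s$, and the *cone* of $s$ is $\{t\mid s\sqsubseteq t\}$.

For a countable partial order $P$, the *punctured class* of $P$ consists of the languages
$$\{(0,x)\mid x\le p\}\cup\{(1,x)\mid x\ne p\}\qquad(p\in P).$$
A basic neighborhood of $p$ consists of $p$ and all but finitely many of the elements above $p$.

**Definition 2.4.** For $n\ge1$, we define the following classes.

1. The *co-singletons* $Co=\{N-\{k\}\mid k\in N\}$. The nonempty open sets are the cofinite ones.
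2. The *chain* $Ch_n=\{\{1,\dots,k\}\mid 1\le k\le n+1\}$.
3. The *stack* $St_n$. It is the punctured class of the order with a least element and $n$ infinite antichains, called layers, in which each element lies below all elements of later layers.
4. The *punctured tree* $Tr_n$. It is the punctured class of $(T_n,\sqsubseteq)$.
5. The class $Fn_n$ of graphs of characteristic functions of the sets $s\in T_n$. A basic neighborhood of $s$ consists of $s$ and the cones of all but finitely many of its children. Limits are unique in this class.

## 3. Forbidden Subclasses for Inference from Positive Data

We begin with the necessary condition.

**Proposition 3.1.** *If $mc(\Gamma)<n$, then $\Gamma$ omits $Co$, $Ch_n$, $St_n$, $Tr_n$ and $Fn_n$.*

*Proof:* Every language of $Co$ has rank $\infty$. In each of the other classes, the least element or the root has rank $n$. ∎

For the converse, we first make a part of $\Gamma$ homogeneous. Two tuples of finite subsets of $N$ have the same *order type* if an increasing bijection between their unions carries one tuple to the other. Here a number is treated as a singleton.

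**Lemma 3.2.** *Let $L\in\Gamma$ have rank at least $M$. There are languages $L_s\in\Gamma$ $(s\in T_M)$, open sets $B(s,m)$ $(m\ge\max s)$, and a relation $(t,d)\Rightarrow s$ $(s,t\in T_M,\ |t|\le d\le M)$ with the following properties.*

*(a) For $|s|<M$, the languages $L_{sk}$ differ from $L_s$ and converge to it. If $L$ has rank exactly $M$, then every $L_s$ has rank $M-|s|$.*

*(b) The sets $B(s,m)$ form a decreasing neighborhood base of $L_s$.*

*(c) Whether $(t,d)\Rightarrow s$ holds depends only on $d$ and the order type of $(s,t)$.*

*(d) $L_t\in B(s,m)$ if and only if $(t\cap[1,m],|t|)\Rightarrow s$.*

*Proof:* Put $L'_\emptyset=L$. Choose $L'_{sk}\in O_k(L'_s)-\{L'_s\}$ of rank at least $M-|s|-1$, and of exactly this rank if $L$ has rank $M$.

The triples $(s,m,t)$ of a given order type correspond to the subsets of $N$ of a fixed size. Color them according to whether $L'_t\in O_m(L'_s)$. There are finitely many order types. So Ramsey's theorem[12] gives $h_1<h_2<\cdots$ such that the color of a triple formed from these numbers depends only on its order type.

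Put $\hat s=\{h_{2k}\mid k\in s\}$, $L_s=L'_{\hat s}$ and $B(s,m)=O_{h_{2m+1}}(L_s)$. For $m\ge\max s$, the order type of $(\hat s,h_{2m+1},\hat t)$ is determined by $|t|$ and the order type of $(s,t\cap[1,m])$. Hence (d) defines a relation satisfying (c). Properties (a) and (b) are clear. ∎

A sequence $t_1,t_2,\dots$ has *germ* $(t,d)$ if each $t_k$ is an extension of $t$ of length $d$ and the added entries tend to infinity. For $d=|t|$ the sequence is constant. By (b) and (d), the languages $L_{t_k}$ converge to $L_s$ if and only if $(t,d)\Rightarrow s$. We write $s^-$ for $s$ without its last entry.

**Lemma 3.3.** *We have $(s,|s|)\Rightarrow s$. Moreover, suppose $(t,d)\Rightarrow s$.*

*(1) If $\max t>\max s$, then $(t^-,d)\Rightarrow s$.*

*(2) If $\max s>\max t$, then $(t,d)\Rightarrow s^-$.*

*(3) If $d<M$, then $(t,d+1)\Rightarrow s$.*

*Proof:* The first assertion follows from $L_s\in B(s,\max s)$.

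(1) Let $m=\max t$, and let $t'$ be an extension of $t$ of length $d$. Then $L_{t'}\in B(s,m)\subseteq B(s,m-1)$, and $t'\cap[1,m-1]=t^-$.

(2) By (c), a sequence with germ $(t,d)$ converges to $L_{s^-k}$ for every large $k$. The set of limits of a sequence is closed, so it contains $L_{s^-}$.

(3) Let $m=\max(s\cup t)$, and extend $t$ to $t'$ of length $d$ by entries above $m$. The open set $B(s,m)$ contains $L_{t'}$, hence also $L_{t'k}$ for large $k$. ∎

In Definition 3.1 and Lemmas 3.4–3.6, we assume that **$\Gamma$ is inclusion-free and $L_s$ has rank $M-|s|$ for all $s$**. If $(t,|t|)\Rightarrow s$, then $L_s\subseteq L_t$. Therefore
$$(t,|t|)\Rightarrow s\quad\text{implies}\quad|s|=|t|.\tag{3.1}$$
We call the numbers $0,\dots,M$ *levels*.

**Definition 3.1.** Let $a<b\le c$ be levels.

We say that $\alpha(a,b,c)$ holds if there is $t$ with $a\le|t|\le c$ such that $(t,c)\Rightarrow s$, where $s$ has length $b$ and consists of $t|a$ followed by entries larger than $\max t$.

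We say that $\beta(a,b,c)$ holds if $(t,c)\Rightarrow t|a$ for $t$ of length $b$.

By (c), only the length of $t$ matters in these definitions, and the choice of $s$ does not matter.

**Lemma 3.4.** *Let $a<b'\le b\le c\le c'$ be levels. Then $\alpha(a,b,c)$ implies $\alpha(a,b',c')$, and $\beta(a,b,c)$ implies $\beta(a,b',c')$. Moreover, $\alpha(a,b,b)$ never holds.*

*Proof:* The implications follow from Lemma 3.3.

Suppose $t$ witnesses $\alpha(a,b,b)$. A sequence with germ $(t,b)$ converges to $L_s$ for each $s$ as in Definition 3.1. Its terms have the same rank as $L_s$, so they eventually equal $L_s$. Thus all these $L_s$ are one and the same language. But among these $s$ there is a sequence with germ $(t|a,b)$, which converges to $L_{t|a}$. Hence $L_{t|a}\subsetneq L_s$, a contradiction. ∎

A *staircase of length $r$* is a sequence of levels
$$a_r\le\cdots\le a_1<b_1<\cdots<b_r$$
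such that $\alpha(a_{i+1},b_i,b_{i+1})$ holds for $1\le i<r$.

**Lemma 3.5.** *If there is a staircase of length $n$, then $\Gamma$ contains a copy of $St_n$.*

*Proof:* Put $j_1=a_1$. For $i\ge2$, let $j_i$ be the length of a witness for $\alpha(a_i,b_{i-1},b_i)$. By (3.1), $a_i\le j_i<b_i$ for all $i$.

Choose any $t_n$ of length $j_n$. For $i=n-1,\dots,1$, let $t_i$ have length $j_i$ and consist of $t_{i+1}|a_{i+1}$ followed by entries larger than $\max t_{i+1}$. Take a sequence with germ $(t_i,b_i)$ whose added entries exceed all entries of $t_1,\dots,t_n$, and let $Y_i$ be the corresponding sequence of languages. Let $Y_0=\{L_{t_1}\}$.

By construction, $Y_{i+1}$ converges to every member of $Y_i$. Since $\Gamma$ is inclusion-free, no term of $Y_{i+1}$ occurs infinitely often, so we may assume that its terms are distinct. An open set containing a member of $Y_i$ contains almost all of $Y_{i+1}$, and by induction almost all of every later $Y_j$. By the ranks, a small neighborhood of a member of $Y_i$ contains no other member of $Y_0,\dots,Y_i$. Finally, finite sets are closed. Thus $Y_0\cup\cdots\cup Y_n$ is a copy of $St_n$. ∎

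Given levels $l_0<\cdots<l_n$, we define a map $e:T_n\to T_M$ as follows. List the nodes $v\in T_n$ in increasing order of $\sum_{k\in v}2^k$, so that parents precede their children. In this order, assign to them consecutive intervals $I_v$ of $N$, called *blocks*, with $|I_\emptyset|=l_0$ and $|I_v|=l_{|v|}-l_{|v|-1}$ for $v\neq\emptyset$. Put
$$e(v)=\bigcup_{u\sqsubseteq v}I_u.\tag{3.2}$$
Then $|e(v)|=l_{|v|}$.

**Lemma 3.6.** *Suppose no increasing triple from $l_0<\cdots<l_n$ satisfies $\alpha$. If every such triple satisfies $\beta$, then $\{L_{e(v)}\mid v\in T_n\}$ is a copy of $Tr_n$. If none does, it is a copy of $Fn_n$.*

*Proof:* Fix $v$, and let $m\ge\max e(v)$ be the end of a block. We determine the nodes $w$ with $L_{e(w)}\in B(e(v),m)$. We have $e(w)\cap[1,m]=e(w')$ for some $w'\sqsubseteq w$, so the condition is
$$(e(w'),l_{|w|})\Rightarrow e(v).\tag{3.3}$$

First we show that (3.3) implies $v\sqsubseteq w$. Suppose not. Let $u$ be the longest common initial segment of $v$ and $w'$, and let $u^+$ be the child of $u$ with $u^+\sqsubseteq v$. By Lemma 3.3(3), $(e(w'),l_n)\Rightarrow e(v)$. Each entry above the block $I_{u^+}$ belongs to at most one of $e(v)$ and $e(w')$. So we can delete these entries, from the largest down, by Lemma 3.3(1) and (2). We obtain $(t,l_n)\Rightarrow e(u^+)$, where $t$ extends $e(u)$ and lies entirely below $I_{u^+}$. This is $\alpha(l_{|u|},l_{|u|+1},l_n)$, which contradicts the hypothesis or, if $|u|+1=n$, Lemma 3.4. In particular, the languages $L_{e(v)}$ are distinct.

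Now let $v\sqsubseteq w$, so that $v\sqsubseteq w'\sqsubseteq w$. There are three cases.

- If $w'=v$, then (3.3) holds by Lemma 3.3.
- If $v\ne w'=w$, then (3.3) fails by (3.1).
- Otherwise, (3.3) is the statement $\beta(l_{|v|},l_{|w'|},l_{|w|})$.

So if $\beta$ always holds, the neighborhood consists of $v$ and the nodes of its cone whose blocks lie above $m$. If $\beta$ never holds, it consists of $v$ and the cones of the children whose blocks lie above $m$. As $m$ grows, these sets form a neighborhood base of $v$ in $Tr_n$ and in $Fn_n$, respectively. ∎

**Lemma 3.7.** *If an inclusion-free class has a language of rank exactly $M=n^{2n-3}$, then it contains a copy of $St_n$, $Tr_n$ or $Fn_n$.*

*Proof:* Apply Lemma 3.2. For $n=1$, the levels $0<1$ form a staircase, and Lemma 3.5 applies. Let $n\ge2$, and suppose that the class omits $St_n$ and $Fn_n$.

Call an increasing triple of levels *free* if it satisfies neither $\alpha$ nor $\beta$. For $a<c$, let $g[a,c]$ be the greatest length of a staircase inside $[a,c]$. Let $h[a,c]$ be the greatest $r$ such that $[a,c]$ contains $r+1$ levels all of whose triples are free. Both functions are monotone under inclusion of intervals. By Lemmas 3.5 and 3.6, their values lie between $1$ and $n-1$. For $a<b<c$, Lemma 3.4 gives two rules.

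(i) If $\alpha(a,b,c)$, then $g[a,c]>g[a,b]$. Indeed, a staircase inside $[a,b]$ is extended by the levels $a$ and $c$.

(ii) If $(a,b,c)$ is free, then $h[a,c]>h[b,c]$. Indeed, $(a,x,y)$ is free whenever $b\le x<y\le c$, so the level $a$ can be added.

Start with $[0,M]$ and divide it into $n$ equal intervals that share their endpoints. If $g+h$ is smaller on some part than on the whole, pass to that part and repeat. This happens at most $2n-4$ times. So we reach an interval, with integer division points $l_0<\cdots<l_n$, all of whose parts have the same $g$ and the same $h$ as the whole.

By monotonicity, all intervals $[l_i,l_j]$ with $i<j$ have these same values. By (i), no triple of division points satisfies $\alpha$. By (ii), none is free. Hence all satisfy $\beta$, and Lemma 3.6 gives a copy of $Tr_n$. ∎

It remains to remove infinite ranks and inclusions. The next lemma is in the spirit of de Brecht's analysis of spaces without isolated points[3].

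**Lemma 3.8.** *Suppose $\Gamma$ omits $Co$ and has no infinite chain. If $mc(\Gamma)\ge R$, where $R$ is finite, then some subclass has a language of rank exactly $R$.*

*Proof:* We may assume that $\Gamma$ itself has no language of rank $R$, and hence none of larger finite rank. Then the languages of rank $\infty$ form a nonempty subclass without isolated points. We work inside this subclass. Every nonempty open set is infinite, because a maximal member of a finite open set would be isolated.

Suppose there is a nonempty open $V$ in which any two nonempty open subsets meet. Choose distinct $L_1,L_2,\dots\in V$ with $L_k\in\bigcap_{j<k}O_k(L_j)$. This sequence converges to each of its terms. By Ramsey's theorem it has an infinite inclusion-free subsequence, which is a copy of $Co$. This is a contradiction. Hence every nonempty open set contains two, and therefore infinitely many, disjoint nonempty open sets.

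We show by induction on $r$ that every nonempty open $V$ includes a class $W$ with $mc(W)=r$. For $r=0$, take a single language. For the step, fix $L\in V$ and put $B_k=V\cap O_k(L)$. There are disjoint nonempty open sets $V_k\subseteq B_k$, obtained as follows.

- If for some $j$ all later $B_k$ are dense in $B_j$, take infinitely many disjoint nonempty open subsets of $B_j$ and intersect the $k$-th with $B_k$.
- Otherwise, choose $j_1<j_2<\cdots$ with $B_{j_{k+1}}$ not dense in $B_{j_k}$, and let $V_k$ be $B_{j_k}$ minus the closure of $B_{j_{k+1}}$.

Discard the $V_k$ that contains $L$, if there is one. Choose $W_k\subseteq V_k$ with $mc(W_k)=r$, and put $W=\{L\}\cup\bigcup_kW_k$. Each $W_k$ is open in $W$, and every neighborhood of $L$ includes some $W_k$. So $L$ has rank $r+1$ in $W$, and $mc(W)=r+1$. ∎

Put $ht(A)=mc(A)+1$ for nonempty $A$, and $ht(\emptyset)=0$. The following subadditivity is familiar from the theory of scattered spaces.

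**Lemma 3.9.** *Let $L$ have finite rank $R$ in $A_1\cup\cdots\cup A_n$. Then $\sum_i ht(A_i\cap V)\ge R+1$ for every open neighborhood $V$ of $L$.*

*Proof:* We use induction on $R$. The case $R=0$ is clear. Let $R>0$, and say $L$ belongs to $A_1$ and has rank $r$ there. Shrink $V$ so that all other members of $A_1\cap V$ have rank less than $r$ in $A_1$.

Choose $L'\in V$ of rank $R-1$, and an open neighborhood $V'\subseteq V$ of $L'$ with $L\notin V'$. The sum for $V'$ is at least $R$. Passing from $V'$ to $V$ decreases no term, and it raises the first term from at most $r$ to $r+1$. ∎

These lemmas yield our main theorem.

**Theorem 3.10.** *Let $n\ge1$. If a class $\Gamma$ omits $Co$, $Ch_n$, $St_n$, $Tr_n$ and $Fn_n$, then*
$$mc(\Gamma)<n^{2n-2}.$$
*Consequently, some strategy, not necessarily computable, infers $\Gamma$ from positive data with a bounded number of mind changes if and only if $\Gamma$ omits these five classes for some $n$.*

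*Proof:* Put $M=n^{2n-3}$, and suppose $mc(\Gamma)\ge nM$. By Lemma 3.8, some subclass has a language of rank exactly $nM$. Its chains have at most $n$ members. Grouping its languages by the length of the longest chain below them, we divide it into at most $n$ inclusion-free classes.

By Lemma 3.9, one of these classes has $mc\ge M$. By Lemma 3.8, that class has a subclass with a language of rank exactly $M$. This contradicts Lemma 3.7. The second assertion follows from Propositions 2.1 and 3.1. ∎

**Example 3.1.** None of the five obstructions can be dropped. The class $Co$ omits the other four, since it is inclusion-free and its infinite subclasses are copies of itself.

For each of the other families, take the union of all its members over disjoint universes. Each member is open in the union. So the ranks are finite but unbounded, and $Co$ is omitted. The other three families are omitted already for $n=2$, as follows.

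- In the union of the $Ch_n$, no sequence of distinct languages converges. The three remaining unions are inclusion-free.
- In the union of the $Fn_n$, limits are unique. This excludes $St_2$ and $Tr_2$.
- In the union of the $Tr_n$, a sequence has only finitely many limits, which excludes $St_2$. A sequence of distinct languages that converges to a node also converges to its ancestors, which excludes $Fn_2$.
- In the union of the $St_n$, two members of one layer are limits of the same sequences of distinct languages. A copy of $Tr_2$ or $Fn_2$ would have two children of its root in one layer, which is therefore impossible.

We now turn to effective machines. As in [11], an indexed family is *EX-TXT*$_k$ *identifiable* if a computable strategy, whose guesses are indices of the family, infers it with at most $k$ mind changes. The condition of Theorem 3.10 is clearly necessary for this. A family is *automatic*[7] if its index set is regular and a finite automaton decides $w\in L_i$ while reading $i$ and $w$ in parallel.

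**Corollary 3.11.** *An automatic family $\Gamma$ is EX-TXT$_k$ identifiable if and only if $mc(\Gamma)\le k$. Hence Theorem 3.10 holds for effective machines on automatic families.*

*Proof:* First-order statements about membership and the length-lexicographic order are decidable for such a family[8]. By induction on $r$, the statement that $\{w\in L_i\mid w\le z\}$ is an $FT_r$ of $L_i$ is first-order in $i$ and $z$. So if $mc(\Gamma)\le k$, ranks and tell-tales are computable. The strategy of Proposition 2.1 becomes effective if it examines the first $j$ indices at time $j$, as in [11]. ∎

**Example 3.2.** For arbitrary indexed families, no list of forbidden copies characterizes effective inference with bounded mind changes. For each machine and each $k$, reserve fresh elements $a_1,a_2,\dots,b_1,b_2,\dots$ and $k+2$ indices, and run the machine on $a_1,a_2,\dots$. If a reserved index $i$ is among its first $k+1$ guesses and is first output at step $j$, put $L_i=\{a_1,\dots,a_j,b_j\}$. Otherwise put $L_i=\{a_1,a_2,\dots\}$.

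This is an indexed family of recursive languages. The language $\{a_1,a_2,\dots\}$ belongs to it, and the first $k+1$ guesses of the machine on that language are wrong. So no machine infers the family with a bounded number of mind changes. Yet all its languages have rank $0$, so it is a copy of the class of singletons.

## 4. Optimality of the Bound

In this section, we show that the rapid growth in Theorem 3.10 is unavoidable, even for inclusion-free indexed families.

Let $n\ge5$, $q=\lceil n/4\rceil$ and $M=q^{2n-3}-1$. For levels $a\le b$, let $\delta(a,b)$ be the least $j\geq 0$ with $\lfloor a/q^j\rfloor=\lfloor b/q^j\rfloor$. Put
$$\sigma=\lceil\delta/2\rceil,\qquad\tau=\lfloor\delta/2\rfloor.$$
For $a<b$ we have $1\le\sigma(a,b)\le n-1$ and $0\le\tau(a,b)\le n-2$. Each $f\in\{\delta,\sigma,\tau\}$ satisfies
$$f(a,c)=\max\{f(a,b),f(b,c)\}\qquad(a\le b\le c).\tag{4.1}$$

For $s\in T_M$ and $m\ge\max s$, let $V(s,m)$ consist of $s$ and all $t\in T_M$ such that, with $p=|t\cap[1,\max s]|$, $c=|t\cap[1,m]|$ and $d=|t|$,
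$$t|p\sqsubseteq s,\qquad c<d,\qquad\sigma(p,|s|)<\sigma(p,d),\qquad\tau(c,d)=\tau(p,d).$$
The third condition implies $|s|<|t|$. Let $Z$ be the indexed family of the recursive languages
$$Z_t=\{(s,m)\mid t\in V(s,m)\}\qquad(t\in T_M).$$
For $t\ne s$ and large $m$ we have $t\notin V(s,m)$. So these languages are distinct, and $Z$ is inclusion-free. We identify $t$ with $Z_t$.

**Lemma 4.1.** *The sets $V(s,m)$ form a neighborhood base of $s$ in $Z$, and $s$ has rank $M-|s|$.*

*Proof:* By (4.1), the sets $V(s,m)$ decrease with $m$. They generate the topology of $Z$. So for the first assertion it suffices to prove $V(t,m')\subseteq V(s,m)$ whenever $t\in V(s,m)-\{s\}$.

Let $p,c,d$ be the parameters of $t$. Let $w\in V(t,m')-\{t\}$ have parameters $p',c',d'$. Then $|s|<d<d'$ and $\max t>m$. Since $w\cap[1,\max t]=t|p'$, the parameters of $w$ with respect to $(s,m)$ are $\min(p,p')$, $\min(c,p')$ and $d'$. The first two conditions for $w\in V(s,m)$ follow at once.

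If $p'\le p$, then $\sigma(p',|s|)\le\sigma(p',d)<\sigma(p',d')$, and the condition on $\tau$ is trivial. If $p<p'$, then $\sigma(p,|s|)<\sigma(p,d)\le\sigma(p,d')$. In this case $\tau(c,d')=\tau(p,d')$ by (4.1), and $\min(c,p')$ lies between $p$ and $c$, so the condition on $\tau$ holds too.

Finally, $V(s,m)-\{s\}$ contains only sequences longer than $s$, and it contains all children $sk$ with $k>m$. This gives the rank. ∎

Every sequence of distinct members of $T_M$ has a subsequence with a germ $(w,d)$, where $|w|<d$. By Lemma 4.1, a sequence with this germ converges to $s$ in $Z$ if and only if, with $p=|w\cap[1,\max s]|$,
$$w|p\sqsubseteq s,\qquad\sigma(p,|s|)<\sigma(p,d),\qquad\tau(|w|,d)=\tau(p,d).\tag{4.2}$$

**Lemma 4.2.** *$Z$ omits $St_n$.*

*Proof:* Suppose there is a copy. Thin out its layers so that the $i$-th has a germ $(w_i,d_i)$. Layer $i+1$ converges to every member $s$ of layer $i$. By (4.2), $w_{i+1}\sqsubseteq s$ for almost all these $s$, and so $w_{i+1}\sqsubseteq w_i$. Again by (4.2),
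$$\sigma(|w_i|,d_i)\le\sigma(|w_{i+1}|,d_i)<\sigma(|w_{i+1}|,d_{i+1}).$$
This gives $n$ different values of $\sigma$ in $\{1,\dots,n-1\}$, a contradiction. ∎

**Lemma 4.3.** *$Z$ omits $Tr_n$ and $Fn_n$.*

*Proof:* Suppose $\{u_v\mid v\in T_n\}\subseteq T_M$ is a copy of one of them. In both classes the cones are open.

Thin out the tree $T_n$, keeping infinitely many children of each remaining inner node, so that the following hold. For $v$ of depth $i$, the sequence $u_v$ has length $l_i$. If $i<n$, the sequence of the $u_{v'}$, for the children $v'$ of $v$, has a germ $(w_v,l_{i+1})$, and all its added entries exceed $\max u_v$. The numbers
$$l_i,\qquad c_i=|w_v|,\qquad p_i=|w_v\cap[1,\max u_v]|$$
depend only on $i$. To achieve this, first choose the germs, and then apply the pigeonhole principle from the leaves to the root.

The children of $v$ converge to $v$. So $p_i\le c_i<l_{i+1}$, $p_i\le l_i<l_{i+1}$, and
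$$\sigma(p_i,l_i)<\sigma(p_i,l_{i+1}),\qquad\tau(c_i,l_{i+1})=\tau(p_i,l_{i+1}).\tag{4.3}$$

(1) *We have $c_i<p_{i+1}$ for $i\le n-2$.* Suppose not. Take two children $v',v''$ of a node $v$ of depth $i$, with $\max u_{v''}\le\max u_{v'}$. The set $w_{v'}\cap[1,\max u_{v'}]$ is then an initial segment of $w_v$, and hence of $u_{v''}$. By (4.2), the children of $v'$ converge to $v''$ as well as to $v'$. This is impossible, since the cone of $v''$ is open.

It follows that, for a child $v'$ of a node $v$ of depth $i$, all sequences $u_x$ and $w_x$ with $x$ in the cone of $v'$ begin with $u_{v'}|(c_i+1)$. Choose one leaf in the cone of each child of $v$. We obtain a sequence with germ $(w_v,l_n)$, which we call the *leaf sequence* of $v$. It converges to no child of $v$, so (4.2) gives
$$\sigma(c_i,l_{i+1})=\sigma(c_i,l_n)\qquad(i<n).\tag{4.4}$$

Next, let $x$ be a descendant of $v$ of depth $j$, where $i<j<n$, and let $d\ge l_{j+1}$. The sets $w_x$ and $w_v$ agree on $[1,\max u_v]$. By (4.1)–(4.3),
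$$\text{a sequence with germ }(w_x,d)\text{ converges to }u_v\iff\tau(c_j,d)=\tau(c_i,d).\tag{4.5}$$

(2) *The case of $Fn_n$.* The leaf sequence of a node does not converge to the parent of that node. By (4.5),
$$\tau(c_0,l_n)>\tau(c_1,l_n)>\cdots>\tau(c_{n-1},l_n).$$
This gives $n$ different values of $\tau$ in $\{0,\dots,n-2\}$, a contradiction.

(3) *The case of $Tr_n$.* The children of every inner node converge to the root. By (4.5),
$$\tau(c_i,l_{i+1})=\tau(c_0,l_{i+1})\qquad(i<n).\tag{4.6}$$

We claim that $l_i<p_{i+1}$ for $i\le n-2$. Otherwise (4.1), (4.3), (4.4) and (1) give
$$\sigma(p_{i+1},l_{i+1})\ge\sigma(l_i,l_{i+1})=\sigma(p_i,l_{i+1})\ge\sigma(c_i,l_{i+1})=\sigma(c_i,l_n)\ge\sigma(p_{i+1},l_{i+2}),$$
contrary to (4.3). Thus $l_i<c_{i+1}$. So the $\lceil n/2\rceil$ intervals $[c_i,l_{i+1}]$ with $i$ even are pairwise disjoint.

Let $[c,l]$ be one of these intervals, and put $j=\delta(c,l)\ge1$. By (4.4) and (4.6),

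- if $j$ is even, then $\delta(c,l_n)=j$ and $\delta(c_0,l)\le j+1$;
- if $j$ is odd, then $\delta(c_0,l)=j$ and $\delta(c,l_n)\le j+1$.

Hence $j$ is either $\delta(c_0,l_n)$ or $\delta(c_0,l_n)-1$. Fix one of these two values. The quotient $\lfloor y/q^j\rfloor$ is the same for all levels $y$ in all intervals with this $j$, since it equals that of $l_n$ if $j$ is even and that of $c_0$ if $j$ is odd. Across each such interval, $\lfloor y/q^{j-1}\rfloor$ increases. So there are at most $q-1$ such intervals. Therefore $\lceil n/2\rceil\le2(q-1)<n/2$, a contradiction. ∎

Since $Z$ is inclusion-free and has finite ranks, it also omits $Ch_n$ and $Co$. Together with Theorem 3.10, this proves the following.

**Theorem 4.4.** *Let $F(n)$ be the maximum of $mc(\Gamma)$ over the classes that omit $Co$, $Ch_n$, $St_n$, $Tr_n$ and $Fn_n$. For $n\ge5$,*
$$\lceil n/4\rceil^{2n-3}\le F(n)+1\le n^{2n-2}.$$
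*In particular, $F(n)=n^{(2+o(1))n}$. The lower bound is witnessed by an inclusion-free indexed family of recursive languages.*

## 5. Forbidden Subclasses for a Fixed Number of Mind Changes

Theorem 3.10 determines whether some bound exists. We now ask for a list that determines a given bound exactly.

**Definition 5.1.** An *$n$-basis* is a list of classes such that, for every $\Gamma$, we have $mc(\Gamma)<n$ if and only if $\Gamma$ omits every class in the list. Let $b_n$ be the least size of an $n$-basis.

The classes $St_1$, $Tr_1$ and $Fn_1$ are copies of each other. So by Theorem 3.10, the classes $Co$, $Ch_1$ and $Fn_1$ form a 1-basis.

**Lemma 5.1.** *There is an $n$-basis consisting of at most $2^{\binom{2n+4}{n+2}}$ indexed families of recursive languages.*

*Proof:* Let $mc(\Gamma)\ge n$. Apply Lemma 3.2 with $M=n$, and define $e$ by (3.2) with $l_i=i$. By (a), the subclass $\Delta=\{L_{e(v)}\mid v\in T_n\}$ has $mc(\Delta)\ge n$. The sets $B(e(v),m)$ induce a base of $\Delta$. So $\Delta$ is a copy of the class of the languages
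$$K_w=\{(v,m)\mid m\ge\max e(v),\ (e(w)\cap[1,m],|w|)\Rightarrow e(v)\}\qquad(w\in T_n).$$
By (c), this is an indexed family of recursive languages. It is determined by one bit for each order type of a pair $(e(v),e(w))$ and each $d$ with $|w|\le d\le n$. The families that arise in this way form an $n$-basis.

It remains to count the bits. Suppose the longest common initial segment of $v$ and $w$ has length $n-r$, and they have $a$ and $b$ further entries. The further entries of $e(v)$ and $e(w)$ are all distinct. So there are at most $\binom{a+b}{a}$ order types, and $r-b+1$ values of $d$. Summing the binomial coefficients over $a$ and then over $b$, we get
$$\sum_{r=0}^n\ \sum_{a,b=0}^r\binom{a+b}{a}(r-b+1)\le\sum_{r=0}^n\binom{2r+3}{r+1}\le2\binom{2n+3}{n+1}=\binom{2n+4}{n+2}.\qquad∎$$

**Lemma 5.2.** *For $n\ge2$, every $n$-basis has at least $2^{\binom{2n-3}{n-2}}$ members.*

*Proof:* Consider the pairs $(s,t)$ of disjoint sets with $|s|=n-2$, $|t|=n$ and $\max s<\max t$. They have $\binom{2n-3}{n-2}$ order types. Let $E$ be a set of these types.

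Let $G_s$ be the set of finite prefixes of the characteristic sequence of $s$. Then $\{G_s\mid s\in T_n\}$ is a copy of $Fn_n$. Define $\Gamma_E=\{H_s\mid s\in T_n\}$ by $H_s=G_s$ for $|s|<n$, and
$$H_t=G_t\cup\bigcup\{G_s\mid\text{the type of }(s,t)\text{ is in }E\}\qquad(|t|=n).$$
This union is finite. So for a pair $(s,t)$ as above, $H_s\subseteq H_t$ if and only if its type is in $E$.

A prefix with at least $n-1$ ones lies in $H_t$ only if it lies in $G_t$. Hence the nodes of depth $n-1$ and $n$ have the same small neighborhoods as in $Fn_n$. Convergence among the nodes of depth less than $n$ is also as in $Fn_n$. It follows that $H_s$ has rank $n-|s|$, and $mc(\Gamma_E)=n$.

Thus each $\Gamma_E$ contains a copy of a member $\Delta$ of the basis, and $mc(\Delta)\ge n$. It suffices to show that if one such $\Delta$ has copies in both $\Gamma_E$ and $\Gamma_{E'}$, then $E=E'$.

For $X\in\Delta$, let $a(X),a'(X)\in T_n$ be the corresponding nodes in the two copies. Call $X$ *good of depth $i$* if it has rank $n-i$ in $\Delta$ and $|a(X)|=|a'(X)|=i$. The class $\Delta$ has a language $X_0$ of rank $n$, and $X_0$ is good of depth $0$.

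If $X$ is good of depth $i<n$, some sequence $X_1,X_2,\dots$ of rank $n-i-1$ converges to it. Comparing ranks, we see that almost all $X_k$ are good of depth $i+1$. Then, for almost all $k$, the nodes $a(X_k)$ and $a'(X_k)$ are children of $a(X)$ and $a'(X)$, and their last entries tend to infinity.

Given one of the order types, grow two branches of good languages from $X_0$, of lengths $n-2$ and $n$. Take the steps in the order prescribed by the type, each time choosing new entries larger than all earlier ones in both copies. For the resulting languages $X$ and $Y$, both $(a(X),a(Y))$ and $(a'(X),a'(Y))$ have the given type. So the type is in $E$ if and only if $X\subseteq Y$, and the same holds for $E'$. ∎

We obtain the next theorem from Lemmas 5.1 and 5.2.

**Theorem 5.3.** *For every $n\geq1$, inferability from positive data with fewer than $n$ mind changes, by strategies that need not be computable, is characterized by finitely many forbidden subclasses. For $n\ge2$,*
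$$\binom{2n-3}{n-2}\le\log_2b_n\le\binom{2n+4}{n+2},$$
*and so $b_n=2^{\Theta(4^n/\sqrt n)}$.*

By Corollary 3.11, the same lists characterize the *EX-TXT*$_{n-1}$ identifiable automatic families.

## 6. Forbidden Subclasses for Inference from Complete Data

A complete presentation of $L$ is an enumeration of the graph of its characteristic function. Let $\Gamma^*$ be the class of these graphs for $L\in\Gamma$. The following statement is essentially a classical fact about metric spaces. We derive it from our lemmas to show where the two kinds of data differ.

**Proposition 6.1.** *Let $n\geq1$. Some strategy, not necessarily computable, infers $\Gamma$ from complete data with fewer than $n$ mind changes if and only if $\Gamma^*$ omits $Fn_n$.*

*Proof:* Necessity follows from Propositions 2.1 and 3.1. Conversely, suppose $mc(\Gamma^*)\ge n$. Limits in $\Gamma^*$ are unique, so $\Gamma^*$ is inclusion-free and omits $Co$. By Lemma 3.8, some subclass has a language of rank exactly $n$. Apply Lemma 3.2 to it.

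If $\beta(a,b,c)$ held, one sequence would converge to both $L_t$ and $L_{t|a}$. If $\alpha(a,b,c)$ held, one sequence would converge to both $L_s$ and $L_{s|a}$, by Lemma 3.3(2). In either case the two limits have different ranks, which contradicts uniqueness. So Lemma 3.6 gives a copy of $Fn_n$. ∎

## 7. Concluding Remarks

For learners that need not be computable, and for effective machines on automatic families, unbounded mind changes from positive data have exactly five causes. An exact bound on mind changes needs doubly exponentially many forbidden subclasses in the case of positive data, and only one in the case of complete data.

Two questions remain. Theorem 4.4 places $F(n)^{1/2n}/n$ asymptotically between $1/4$ and $1$, and we do not know whether it has a limit. We also do not know whether Theorem 3.10 has a counterpart for infinite ordinal bounds on mind changes.
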